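# Where to Trust a Learned Policy: Safe Switching Regions for Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning controller can cover only finitely many states of a queueing network. It is therefore common to run a learned policy in a bounded region and a stabilizing policy elsewhere. We ask which shapes of region make this combination near-optimal whatever the network. For single-hop networks, the answer is the simplex $\{\sum_i Q_i\le R\}$ and no other shape. With the simplex, the gap to the optimal average backlog decays exponentially in $R$. With any other shape, there is a server allocation network in which the backlog grows linearly in $R$, even though the inner policy is exactly optimal. More generally, switching with hysteresis is safe exactly when a simplex lies between the two switching regions. The positive result extends to multi-hop networks with a hysteresis band of width $O(R^{2/3})$. We also give a two-node network in which the finite-buffer optimal policy on a box, combined with backpressure, has a backlog that diverges as the box grows.

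## 1 Introduction

Policies such as MaxWeight and backpressure [1] stabilize a queueing network with little knowledge of its statistics, but they need not minimize delay. Reinforcement learning can reduce delay, but only on the states it has explored. This suggests dividing the state space between the two.

The RL-QN algorithm of Liu, Xie and Modiano [2] follows this plan. It learns the optimal policy of an auxiliary system whose buffers have size $U$. It does not, however, deploy that policy on the whole box $\{0,\dots,U\}^D$. It first passes to a sublevel set of a Lyapunov function that the optimal policy is assumed to have. The step is presented as a technical one, and the resulting set depends on the unknown network.

We ask whether the shape of this set matters. Can a shape be fixed in advance so that enlarging it always drives the backlog to the optimum? One might expect every shape to work, since the optimal policy rarely reaches a distant boundary. But two stable policies can undo each other's work near that boundary, and hold the system there for much longer than it took to arrive.

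### 1.1 Related Work

**Switching to a stabilizing policy.** The closest result is the exponentially small gap proved in [2]. It uses the network-dependent region above. It also assumes drift and hitting-time bounds for the auxiliary system, and that small model errors leave the optimal policy unchanged.

Wigmore, Shrader and Modiano [3] prove that every finite learning region preserves stability, and their implementation uses a threshold on the total backlog. Their stability theorem does not bound the gap to the optimum. Murthy, Grosof, Maguluri and Srikant [4] blend in MaxWeight gradually and optimize the modified system. Lu and Chen [5] switch on a sublevel set of a known Lyapunov function, and compete with the policies that share this function. We assume no common Lyapunov function and compete with all policies.

**Optimal network control.** In linear fluid models, the holding cost is convex and decreasing along an optimal trajectory, because any piece of a trajectory can be replaced by a straight segment. See Meyn [6], and [7] for related fluid analysis. Our Lemma 2 is a quantitative stochastic version of this idea, on windows much shorter than the fluid time scale. We also use the vanishing discount method [8], exponential drift bounds [9], and a majorization argument of the kind used in [10].

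**Switched systems.** It is well known in deterministic control that switching between stable systems can create spurious equilibria, and that hysteresis can help [11]. Here we determine exactly which regions avoid the problem for all networks at once.

### 1.2 Our Contributions

- We prove that the simplex gives an exponentially small gap for every stabilizing fallback (Theorem 1). Nothing is assumed about the drift, hitting times or uniqueness of the auxiliary optimal policy, and that policy may be learned inexactly.
- We characterize all safe shapes, with or without hysteresis (Theorem 2). Unsafe shapes already fail in the server allocation model of [2].
- We show that the change of region in RL-QN cannot be omitted. On the full box, with backpressure as the fallback, the backlog can be at least $(1-o(1))U$ (Theorem 3).

Section 2 gives the model and Section 3 the assumptions and switching rule. Section 4 states the general results and Section 5 the example. Complete proofs are in the appendices.

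## 2 System Model

We consider a discrete-time network with $D$ queues, modeled as a controlled random walk. We write $|x|=\sum_i|x_i|$. Inequalities, minima ($\wedge$), maxima ($\vee$) and positive parts of vectors are taken coordinatewise.

- **States.** The backlog vector $Q(t)$ lies in $\mathbb N^D$, where $\mathbb N=\{0,1,\dots\}$.
- **Actions.** There are finitely many actions. Action $a$ has an increment law $\nu_a$ on $\{z\in\mathbb Z^D:|z|\le W\}$, with mean $v_a$. It is admissible at $x$ if $x+z\ge0$ for every $z$ in the support of $\nu_a$. Some action is admissible at $0$.
- **Transitions.** Under action $a$, we have $Q(t+1)=Q(t)+Z$, where $Z$ has law $\nu_a$ given the past.
- **Cost.** Each slot costs $|Q(t)|$.

Policies may use history, randomization and simulated variables. The average backlog of a policy is $\limsup_T T^{-1}\sum_{t<T}\mathbb E|Q(t)|$, with $Q(0)=0$. Its infimum over policies is $\rho^*$.

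As in [2], the auxiliary system $\mathcal M_U$ drops overflow at no cost, so that $Q(t+1)=(Q(t)+Z)\wedge U$. The real network is $\mathcal M_\infty$.

| Symbol | Meaning |
|---|---|
| $\mathcal S_U$, $P^U_a$ | state space and transition operator of $\mathcal M_U$ |
| $\rho_U$, $h_U$ | optimal average backlog and relative value function of $\mathcal M_U$ |
| $\Sigma_r$ | the simplex of points in $\mathbb R_+^D$ with coordinate sum at most $r$ |
| $\pi$, $\pi_0$ | learned policy and fallback policy |
| $e_i$, $\mathbf 1$ | unit vector and all-ones vector |
| $c$, $C$ | positive constants, independent of $R$, $U$ and $\pi$, that may change between lines |

## 3 Our Approach

### 3.1 Overview

We study the policy that is deployed after learning. Its backlog depends on two times: how long the learned policy takes to reach the boundary of its region, and how long the combined policy takes to get away from it.

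The first time is exponential in the size $R$ of the region. We show that optimal policies push the total backlog down over windows of length about $R^{2/3}$. They therefore move inward at the boundary of a simplex, which makes the second time subexponential. For any other shape, we find a network whose optimal policy moves outward on part of the boundary. Near capacity, the second time then has the larger exponent.

### 3.2 Assumptions

**Assumption 1 (network).**

(a) If $x\le y$ and $a$ is admissible at $y$, there are an action $a'$ admissible at $x$ and a coupling of $Z\sim\nu_a$ and $Z'\sim\nu_{a'}$ such that $x+Z'\le y+Z$.

(b) Some convex combination of the $v_a$ is negative in every coordinate.

(c) From every state, some policy reaches $0$ with positive probability.

Part (a) holds whenever scheduled transmissions can be cancelled: the smaller system cancels those for which it has no packet. Part (b) says that the load is strictly below capacity. The model covers server allocation, switching, routing and multi-hop scheduling. Unlike [2], it excludes rates that vary with the queue lengths.

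**Assumption 2 (fallback).** The policy $\pi_0$ is stationary and possibly randomized. There are a function $\Phi_0$ and positive constants $a_0,b_0,\alpha$ such that $0\le\Phi_0(x)\le a_0(1+|x|)^\alpha$ and
$$\mathbb E_{\pi_0}[\Phi_0(Q(t+1))-\Phi_0(x)\mid Q(t)=x]\le b_0-|x| .$$

This is the usual criterion for finite mean backlog. It asks for a stronger drift than the corresponding assumption in [2]. MaxWeight and backpressure satisfy it with a quadratic $\Phi_0$.

**Assumption 3 (direct exit).** If the support of $\nu_a$ contains a vector with a negative coordinate, it also contains a vector with a negative coordinate sum.

This holds in single-hop networks whose arrivals are independent of service and are all zero with positive probability. We use it only where stated.

### 3.3 Algorithm

Let $V_{U,\beta}$ be the optimal $\beta$-discounted cost in $\mathcal M_U$. We define $\rho_U$ and $h_U$ as the limits of $(1-\beta)V_{U,\beta}(0)$ and $V_{U,\beta}-V_{U,\beta}(0)$ along a sequence $\beta\uparrow1$. Lemma 1 shows that such limits exist and that
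$$\rho_U+h_U(x)=|x|+\min_aP_a^Uh_U(x),\tag{1}$$
where the minimum is over admissible actions.

A stationary policy is **$\eta$-optimal for $\mathcal M_U$** if its action is within $\eta$ of this minimum at every state. It is **optimal** if $\eta=0$. The tolerance $\eta$ represents the error left by learning.

**Algorithm 1.** The inputs are policies $\pi,\pi_0$ and bounded sets $0\in I\subseteq O$. In each slot:

1. If $Q(t)\in I$, enter *learned mode*. If $Q(t)\notin O$, enter *fallback mode*. Otherwise keep the current mode.
2. Use $\pi$ in learned mode and $\pi_0$ in fallback mode.

We write $\rho(\pi,\pi_0;I,O)$ for the resulting average backlog in the real network. The case $I=O$ is the memoryless switching used by RL-QN. The case $I\ne O$ adds hysteresis.

## 4 Performance Analysis

### 4.1 Behavior of the Learned Policy

The lemmas in this subsection hold under Assumption 1 and concern the process in $\mathcal M_U$.

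**Lemma 1.** *There is a sequence $\beta\uparrow1$ along which $\rho_U$ and $h_U$ exist for all $U\le\infty$. They satisfy (1) and $\rho_U\le\rho_\infty=\rho^*$. For states in $\mathcal S_U$,*
$$c|x|^2-C\le h_U(x)\le C|x|^2,\qquad 1\le h_U(x+e_i)-h_U(x)\le C(1+|x|).\tag{2}$$

The proof uses standard couplings and is given in Appendix A. The next lemma is the key step. It gives a Lyapunov function that is the same for every network, namely the total backlog.

**Lemma 2.** *There are $c_1,C_1>0$ with the following property. Let $R\ge C_1$, $U\ge C_1R$ and $m=\lceil C_1R^{2/3}\rceil$. Under any $1$-optimal policy,*
$$\frac1m\sum_{s<m}\mathbb E_x|Q(s)|\le|x|-c_1m\qquad\text{whenever } m\le|x|\le R .$$

*Proof outline.* A competing controller simulates $t$ steps of the policy and then plays actions sampled at random from the simulated list. It reaches nearly the same endpoint along a nearly straight line. Since it cannot do much better, the policy cannot postpone reducing the backlog. See Appendix B.

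**Lemma 3.** *There are $c_2,C_2>0$ with the following property for all large $R$ and all $U\ge C_2R$. Let $\tau$ be the exit time from $\Sigma_R$ under a $1$-optimal policy. Then*
$$\mathbb P_x(\tau>e^{c_2R})\ge\tfrac14\qquad\text{for }|x|\le R-C_2R^{2/3}.$$
*Under Assumption 3, this probability is at least $e^{-CR^{2/3}}$ for all $|x|\le R$.*

The proof is given in Appendix C.

### 4.2 Gap to Optimum

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $L\ge1$. There are $c,C>0$ with the following property. Let $R\ge C$ and $CR\le U\le\infty$. Let $\pi$ be $\eta$-optimal for $\mathcal M_U$, with $\eta\le1$, and let*
$$\Sigma_C\subseteq I\subseteq\Sigma_R\subseteq O\subseteq\Sigma_{LR}.$$
*If Assumption 3 holds, or if $I\subseteq\Sigma_{R-CR^{2/3}}$, then*
$$\rho(\pi,\pi_0;I,O)\le\rho^*+\eta+Ce^{-cR}.$$

*Proof outline.* Each change of mode has an expected excess cost that is polynomial in $R$. By Lemma 3, changes occur at an exponentially small rate. See Appendix D.

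The constants depend on the network and the fallback, but the design does not. For example, $I=O=\Sigma_R$ and $U=R^2$ work in every network satisfying Assumptions 1 and 3, once $R$ is large. Taking $I=\Sigma_{R-R^{3/4}}$ removes the need for Assumption 3.

### 4.3 Characterization of Safe Shapes

A **shape** is a nonempty compact set $K\subset\mathbb R_+^D$ that is the closure of its interior and is down-closed, meaning that $0\le x\le y\in K$ implies $x\in K$. It need not be convex.

A pair of shapes $K_1\subseteq K_2$ is **safe** if
$$\rho(\pi,\pi_0;RK_1,RK_2)\to\rho^*\qquad(R\to\infty)$$
for every network and fallback satisfying Assumptions 1–3 and every optimal policy $\pi$ of the real network.

The following lemma identifies a trap. Condition (i) bounds the time needed to climb past a barrier, and condition (ii) bounds the chance of falling back. We write $\Delta$ for the change over one slot and $\mathcal F_t$ for the history.

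**Lemma 4.** *Let $0\le w\le F$ be functions of the state that change by at most $b$ per slot. Let $\zeta,\gamma,\kappa>0$ and $0<f_1<f_2$ satisfy $\gamma f_2<\kappa(f_2-f_1)$. Suppose that*

*(i) $\mathbb E[e^{\gamma\Delta w}\mid\mathcal F_t]\ge1+\zeta$ at all times;*

*(ii) $\mathbb E[e^{-\kappa\Delta F}\mid\mathcal F_t]\le1$ whenever $f_1R<F(Q(t))\le f_2R$.*

*Then $\limsup_t\mathbb P(F(Q(t))\le f_1R)\le Ce^{-cR}$, where $c,C$ depend only on $b,\zeta,\gamma,\kappa,f_1,f_2$.*

The proof is given in Appendix E. We can now state the main result.

**Theorem 2.** *A pair of shapes $K_1\subseteq K_2$ is safe if and only if*
$$K_1\subseteq\Sigma_r\subseteq K_2\quad\text{for some } r>0 .$$
*If no such $r$ exists, there are a server allocation network, an optimal policy $\pi$ and a fallback $\pi_0$, all independent of $R$ and satisfying Assumptions 1–3, such that*
$$\rho(\pi,\pi_0;RK_1,RK_2)\ge cR\qquad\text{for all large }R.$$

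*Proof outline.* Sufficiency follows from Theorem 1. If no simplex separates the shapes, some point of $K_1$ has more backlog than some point outside $K_2$. We choose a heavily loaded network whose optimal policy leaves $K_2$ while doing little net work. The fallback wastes capacity while bringing the state back. See Appendix F.

Three special cases are worth recording.

- Without hysteresis, the only safe shapes are the simplices $\Sigma_r$. Even a slightly tilted simplex is unsafe.
- The boxes $[0,s]^D\subseteq[0,1]^D$ are safe exactly when $s\le1/D$.
- The nonnegative parts of the Euclidean balls of radii $s$ and $1$ are safe exactly when $s\le1/\sqrt D$.

## 5 Example: Backpressure (Two Nodes)

The fallback in Theorem 2 is constructed for the given shapes. We now show that the failure also occurs with a standard fallback and the finite-buffer policy that RL-QN learns.

Two nodes share a channel. They receive independent Bernoulli arrivals, each of rate $\lambda=0.245$. In each slot the controller may idle, or let one nonempty node do one of the following:

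- *deliver* a packet to the destination, which succeeds with probability $1/2$;
- *relay* a packet to the other node, which always succeeds.

The load is $0.98$, and Assumption 1 holds. Backpressure activates a longest queue. It relays if $x_{\max}-x_{\min}>x_{\max}/2$ and delivers otherwise. The drift of $x_1^2+x_2^2$ is at most $2(\lambda-\frac14)|x|+C$, so Assumption 2 holds.

**Theorem 3.** *In this network, let $\pi_0$ be backpressure. For all integers $1\le R\le U<\infty$ and every optimal policy $\pi$ of $\mathcal M_U$,*
$$\rho\big(\pi,\pi_0;[0,R]^2,[0,R]^2\big)\ge(1-Ce^{-cR})R .$$

*Proof outline.* The auxiliary policy serves the shorter queue, because imbalance produces free drops. Once the longer queue leaves the box, backpressure uses the channel to relay packets back. See Appendix G.

With $R=U$, perfect learning on the full box is thus worse than backpressure alone by an unbounded factor. This does not contradict [2], whose theorem concerns a Lyapunov sublevel set. In the same network, the banded simplex of Theorem 1 has an exponentially small gap.

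## 6 Conclusion

A switching rule is safe for all single-hop networks exactly when a level set of the total backlog separates its two regions. With any other rule, enlarging the learned region can increase the backlog without bound.

Our results concern the deployed policy and do not bound the time needed to learn it. We have not determined the smallest hysteresis band that multi-hop networks require.

# Appendices

We use two elementary tools.

**Exponential bound.** If $|X|\le b$ and $\mathbb EX\le-\epsilon<0$, then
$$\mathbb Ee^{\kappa X}\le1\quad\text{for }\kappa=\min(1/b,\epsilon/b^2).\tag{3}$$
This follows from $e^s\le1+s+s^2$ for $|s|\le1$.

**Domination.** Take any adapted sequence of actions, admissible or not, with increments $Z_s$. Put $Y(0)=x\in\mathcal S_U$ and $Y(s+1)=(Y(s)+Z_s)^+$. Then some controlled process $Q'$ in $\mathcal M_U$, started at $x$, satisfies
$$Q'(s)\le Y(s)+W\mathbf 1\quad\text{for all }s.\tag{4}$$
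Indeed, every action is admissible at $Y(s)+W\mathbf 1$. Assumption 1(a) therefore preserves the inequality at each step, and dropping packets only lowers $Q'$.

## A Proof of Lemma 1

**Emptying the network.** Draw actions independently from the mixture in Assumption 1(b), whose mean is at most $-\epsilon\mathbf 1$ for some $\epsilon>0$. The drift of $\|Y\|_2^2$ is at most $W^2-2\epsilon|Y|$. By (4), $Q'$ reaches a fixed finite set at expected cost at most $C|x|^2$.

By Assumptions 1(a) and 1(c), from this set a plan of bounded length empties the system with probability bounded below, uniformly in $U$. After a failure the state is still bounded, and we start again. Hence every $x\ne0$ can be driven to $0$ at expected cost at most $C|x|^2$.

**The optimality equation.** Value iteration and Assumption 1(a) give $V_{U,\beta}(x)\le V_{U',\beta}(y)$ whenever $x\le y$ and $U\le U'$. Thus
$$0\le V_{U,\beta}(x)-V_{U,\beta}(0)\le C|x|^2 .$$
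The discounted optimality equation at $0$ then bounds $(1-\beta)V_{U,\beta}(0)$. A diagonal argument gives the required limits, and (1) follows because all transitions have finite support. Moreover, $h_U$ is nondecreasing, $0\le h_U(x)\le C|x|^2$, and $\rho_U\le\rho_\infty$.

The upper limit of Abel means is at most that of Cesàro means, so $\rho_\infty\le\rho^*$. Conversely, a policy attaining the minimum in (1) has average backlog at most $\rho_\infty$, since $h_\infty\ge0$. So $\rho_\infty=\rho^*$.

**Lower bounds.** Write $h=h_U$. The minimum in (1) is nondecreasing in $x$ by Assumption 1(a), so $h(x+e_i)-h(x)\ge1$. Iterating (1) under an optimal policy for $n=\lfloor|x|/(2W)\rfloor$ steps gives
$$h(x)\ge n(|x|/2-\rho^*)\ge c|x|^2-C.$$

Put $B=2\rho^*+2$ and $\psi=\sqrt{1+h}$, so that $c(1+|x|)\le\psi(x)\le C(1+|x|)$. Let $P$ be the transition operator of a $1$-optimal policy. Equation (1) and concavity of the square root give
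$$Ph(x)-h(x)\le-|x|/2,\qquad P\psi(x)-\psi(x)\le-c\qquad(|x|\ge B).\tag{5}$$

**Upper bound on increments.** Run an optimal policy from $x$, and let $\sigma$ be the first time that $|Q|<B$. By (5),
$$\mathbb E\sigma\le C(1+|x|),\qquad\sum_n\mathbb E[|Q(n)|;\sigma>n]<\infty .\tag{6}$$
Run $Q'$ from $x+e_i$ with the same actions and increments. These actions are admissible, and $Q'-Q\in\{0,e_i\}$ throughout. Applying (1) to both processes up to time $\sigma\wedge n$ gives
$$h(x+e_i)-h(x)\le\mathbb E\sigma+C(B+1)^2+\mathbb E[h(Q'(n));\sigma>n].$$
The last term is at most $C(|x|+Wn)\,\mathbb E[|Q(n)|;\sigma>n]$. By (6), it tends to zero along a subsequence. This proves (2). ∎

## B Proof of Lemma 2

Write $h=h_U$. Fix an integer $\ell\ge1$, independent of $U$, such that $h(y)\le\ell|y|^2/4$ for all $y$. Put $T=\ell|x|$.

Take $C_1\ge\max(B,1+\ell W)$. Then $|x|\ge B$, and no packet is dropped up to time $T$. The constants $C$ below do not depend on $C_1$. Define
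$$g(s)=\mathbb E_x|Q(s)|-|x|,\qquad G(t)=\sum_{s<t}g(s).$$

**Step 1: replaying the actions.** Fix $2\le t\le T$. Simulate the policy from $x$ for $t$ steps, obtaining the path $Q$ and actions $a_0,\dots,a_{t-1}$. Put
$$\bar v=\frac1t\sum_{s<t}v_{a_s},\qquad M=Q(t)-x-t\bar v .$$
The vector $M$ is a sum of $t$ bounded martingale differences, so $\mathbb E|M|\le C\sqrt t$.

Now draw actions independently and uniformly from the simulated list, with fresh increments $Z_s$. Let $Y$ and $Q'$ be as in (4). Given the simulation, the $Z_s$ are i.i.d. with mean $\bar v$. Write $N(s)=\sum_{k<s}(Z_k-\bar v)$. Solving the recursion for $Y$ gives, for $1\le s\le t$,
$$
\begin{aligned}
Y_i(s)&=\max\Big\{x_i+s\bar v_i+N_i(s),\ \max_{1\le k\le s}\big[(s-k)\bar v_i+N_i(s)-N_i(k)\big]\Big\}\\
&\le(x_i+s\bar v_i)^++2\max_{k\le t}|N_i(k)| .
\end{aligned}
$$
Since $x+s\bar v=(1-\frac st)x+\frac st(Q(t)-M)$, we obtain
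$$Q'(s)\le\Big(1-\frac st\Big)x+\frac st\,Q(t)+\mathcal E\qquad(0\le s\le t),\tag{7}$$
where $\mathcal E_i=W+|M_i|+2\max_{k\le t}|N_i(k)|$. Doob's inequality gives $\mathbb E|\mathcal E|\le C\sqrt t$.

**Step 2: comparing costs.** The process $Q'$ is controlled by a valid randomized policy. By (1) and $1$-optimality,
$$\mathbb E\Big[\sum_{s<t}|Q(s)|+h(Q(t))\Big]\le h(x)+t\rho_U+t\le\mathbb E\Big[\sum_{s<t}|Q'(s)|+h(Q'(t))\Big]+t .$$
Both endpoints have total backlog at most $CR$. By (2) and (7),
$$h(Q'(t))\le h(Q'(t)\vee Q(t))\le h(Q(t))+CR|\mathcal E| .$$
We also bound the running cost by (7) and use $t\le\ell R$. This yields
$$G(t)\le\frac{t-1}2\,g(t)+CR\sqrt t .\tag{8}$$

**Step 3: passing to short windows.** By (8),
$$\frac{G(t+1)}{(t+1)t}-\frac{G(t)}{t(t-1)}=\frac{(t-1)g(t)-2G(t)}{(t+1)t(t-1)}\ge-CRt^{-5/2}.$$
At time $T$, near-optimality and $h\ge0$ give
$$G(T)\le h(x)+T(\rho^*+1)-T|x|\le-T|x|/4 .$$
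Summing over $m\le t<T$, we find
$$\frac{G(m)}{m(m-1)}\le-\frac1{4\ell}+CRm^{-3/2}\le-\frac1{8\ell}$$
once $C_1$ is large enough. The lemma follows with $c_1=1/(16\ell)$. ∎

## C Proof of Lemma 3

Take $C_2\ge C_1$, and let $m$ be as in Lemma 2.

**Descent.** Observe the chain at times $0=s_0\le s_1\le\cdots$, whose gaps are i.i.d., uniform on $\{0,\dots,m-1\}$, and independent of the chain. Stop when $|Q(s_k)|$ first lies outside $[m,R-Wm]$.

Until then, $\xi_k=|Q(s_k)|/m$ has increments bounded by $W$ and, by Lemma 2, conditional drift at most $-c_1$. So the stopping time is finite almost surely. By (3), the stopped process $e^{\kappa\xi_k}$ is a supermartingale for a constant $\kappa>0$.

Choose $j$ with $e^{-\kappa(j-W)}\le\frac12$, and enlarge $C_2$ so that $C_2R^{2/3}\ge jm$. If $|x|\le R-C_2R^{2/3}$, the process stops below $m$ with probability at least $\frac12$. On that event it has not left $\Sigma_R$, because it moves by less than $Wm$ between observations.

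**Confinement.** By (2), $\psi$ has bounded increments. By (3) and (5), there is $\kappa'>0$ such that $Pe^{\kappa'\psi}\le e^{\kappa'\psi}+C$ at all states. Optional stopping gives, for $|y|<m$,
$$\mathbb P_y(\tau\le n)\le(e^{Cm}+Cn)e^{-cR}.$$
This is at most $\frac12$ for $n=\lfloor e^{c_2R}\rfloor$, if $c_2$ is small and $R$ is large. The first claim follows from the strong Markov property.

**Starting near the boundary.** Suppose Assumption 3 holds and $|x|\ge B$. By (5), the chosen action lowers $h$ in expectation. Since $h$ is nondecreasing, the increment has a negative coordinate with positive probability.

The total backlog therefore falls with probability at least $q_0$, the smallest positive atom of the laws $\nu_a$. At most $\lceil C_2R^{2/3}\rceil$ consecutive falls take any state of $\Sigma_R$ into the range of the first claim. This proves the second claim. ∎

## D Proof of Theorem 1

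Divide time into maximal phases of constant mode. Let $N_T$ be the number of learned phases that begin before time $T$. No more than $N_T$ fallback phases begin before $T$.

**Learned phases.** We may assume $U\ge LR+W$, so that in learned mode the real network moves as $\mathcal M_U$ does. During such a phase,
$$h_U(Q(t))+\sum_{s<t}\big(|Q(s)|-\rho^*-\eta\big)$$
is a supermartingale. Stop it at the end of the phase or at $T$, whichever is earlier. Given the history at the start of the phase, its expected cost in excess of $\rho^*+\eta$ per slot is at most $CR^2$.

**Fallback phases.** We may assume $I\supseteq\Sigma_{2b_0}$. In fallback mode, $\Phi_0$ then has drift at most $-|Q|/2$. A phase begins with $|Q|\le LR+W$, so its conditional expected cost is at most $CR^\alpha$.

**Number of phases.** A learned phase starts in $I$ and lasts at least until the state leaves $\Sigma_R$. By Lemma 3, given the past, it lasts longer than $e^{c_2R}$ with probability at least $q=e^{-CR^{2/3}}$. At most $1+Te^{-c_2R}$ such long phases begin before $T$. Hence $q\,\mathbb EN_T\le1+Te^{-c_2R}$.

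Combining the three bounds, dividing by $T$ and letting $T\to\infty$ gives
$$\rho(\pi,\pi_0;I,O)\le\rho^*+\eta+C(R^2+R^\alpha)\,e^{CR^{2/3}-c_2R}.$$
The last term is at most $Ce^{-cR}$. ∎

## E Proof of Lemma 4

Fix integers $t\ge n\ge1$. Let $\sigma$ be the first time from $t-n$ onward at which $F>f_2R$.

If $\sigma>t-n$, then $w\le f_2R+b$ throughout $[t-n,\sigma]$. By (i), $e^{\gamma w}$ has drift at least $\zeta$. Thus $\mathbb E[\sigma-(t-n)]\le Ce^{\gamma f_2R}$, and Markov's inequality gives
$$\mathbb P(\sigma>t)\le Ce^{\gamma f_2R}/n .$$

From time $\sigma$ until $F\le f_1R$, the drift of $e^{-\kappa F}$ is at most $e^{-\kappa(f_2R-b)}$. This follows from (ii) when $F\le f_2R$, and from the bound on increments otherwise. By optional stopping, the probability that $F\le f_1R$ at some time in $[\sigma,\sigma+n]$ is at most $Cne^{-\kappa(f_2-f_1)R}$. Therefore
$$\mathbb P(F(Q(t))\le f_1R)\le Ce^{\gamma f_2R}/n+Cne^{-\kappa(f_2-f_1)R}.$$
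Taking $n=\lceil e^{(\gamma f_2+\kappa(f_2-f_1))R/2}\rceil$ completes the proof. ∎

## F Proof of Theorem 2

Every shape is bounded and contains a small simplex. Sufficiency is therefore Theorem 1, applied with $rR$ in place of $R$.

Suppose no simplex separates the shapes, and let $r=\max_{x\in K_1}|x|$. Then $\Sigma_r\not\subseteq K_2$. Since $K_2$ is closed, there is $u\in\mathbb R_+^D\setminus K_2$ with $0<|u|<r$. Since $K_1$ is the closure of its interior, there is $y\in K_1$ with positive coordinates and $|y|>|u|$.

Let $J=\{i:u_i>0\}$. Choose $0<\theta\le1/(4D)$ so small that
$$f_1:=(1+3\theta)|u|<f_2:=(1-\theta)^2|y| .$$

**The network.** One server either idles or serves a nonempty queue. Service at queue $i$ succeeds with probability $p_i$, where $p_i=p:=(1-\theta)/2$ for $i\in J$ and $p_i=1/2$ otherwise. Arrivals are independent Bernoulli variables with rates $\lambda_i=(1-\epsilon)p_i/D$. The number $\epsilon\in(0,\frac12]$ is chosen below. Assumptions 1 and 3 hold.

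**The optimal policy.** Let $\pi$ serve a nonempty queue outside $J$ if there is one. Otherwise, at $x\ne0$, let it serve a queue $i\in J$ that maximizes $x_i/u_i$.

We use the $c\mu$ theorem [12]. It concerns a discrete-time single server with geometric service times, preemption, and arrivals unaffected by the control. It states that giving priority in decreasing order of $p_i$, with ties ordered arbitrarily, minimizes the expected discounted total backlog for every initial state and discount factor.

Idling cannot help, because the value function is nondecreasing. So every action of $\pi$ attains the minimum in each discounted optimality equation, and hence in (1) for $U=\infty$.

**The fallback.** At $x\ne0$, put $z_i=x_i/y_i$, and call queue $i$ *eligible* if $z_i\ge(1-\theta)z_{\max}$. The policy $\pi_0$ picks a queue uniformly at random. It serves that queue if it is eligible, and idles otherwise. The mean increment $v_i(x)$ is $-\epsilon p_i/D$ for eligible queues and $\lambda_i$ for the others.

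For even $k$, let $H(x)=(\sum_iz_i^k)^{1/k}$. Then
$$\nabla H(x)\cdot v(x)\le\Big(\frac{z_{\max}}{H(x)}\Big)^{k-1}\Big[-\epsilon\min_i\frac{p_i}{Dy_i}+(1-\theta)^{k-1}\sum_i\frac{\lambda_i}{y_i}\Big].$$
The prefactor is at least $1/D$. For any $\epsilon$, the bracket is negative when $k$ is large.

The function $H^2$ is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. Its drift is therefore at most $C-c|x|$. A multiple of $H^2$ verifies Assumption 2.

**The barrier.** Put $n_i=\lceil Ru_i\rceil$ and
$$w(x)=\sum_i\frac p{p_i}x_i,\qquad F(x)=w(x)+\theta|x\wedge n| .$$
Note that $(1-\theta)|x|\le w(x)\le|x|$. On average, arrivals add $(1-\epsilon)p$ to $w$, and serving any nonempty queue removes $p$. Let $R$ be large, and suppose $f_1R<F(x)\le f_2R$.

*Learned mode.* We have
$$|x|\ge w(x)>f_1R-\theta(R|u|+D)\ge(1+\theta)R|u|.$$
If the served queue $i$ is outside $J$, then $n_i=0$. If it is in $J$, all queues outside $J$ are empty, so
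$$x_i\ge u_i|x|/|u|\ge(1+\theta)Ru_i\ge n_i+1 .$$
In both cases service has no effect on $x\wedge n$.

Moreover, $x\in RK_2$ while $u\notin K_2$. Since $K_2$ is down-closed, $x_j<n_j$ for some $j$. An arrival to queue $j$ raises $|x\wedge n|$ by one. Hence
$$\mathbb E\Delta F\ge\theta\min_j\lambda_j-\epsilon p .\tag{9}$$

*Fallback mode.* Here $x\notin RK_1$, so $z_{\max}>R$. If every queue were eligible, we would have $w(x)>(1-\theta)^2R|y|=f_2R$, which is impossible. So the server idles with probability at least $1/D$. The mean decrease of $|x\wedge n|$ is at most $1/2$. Hence
$$\mathbb E\Delta F\ge\frac pD-\epsilon p-\frac\theta2\ge\frac1{8D}-\epsilon .\tag{10}$$

**Choice of load.** For all small $\epsilon$, the bounds (9) and (10) exceed a positive constant that does not depend on $\epsilon$. By (3), condition (ii) of Lemma 4 holds with some $\kappa$ independent of $\epsilon$ and $R$.

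Fix $0<\gamma\le1/(D+1)$ with $\gamma f_2<\kappa(f_2-f_1)$. Under every action, $|\Delta w|\le D+1$ and $\mathbb E\Delta w\ge-\epsilon$. The arrivals ensure that $\mathbb E(\Delta w)^2\ge s_0$ for some $s_0>0$ independent of $\epsilon$. Since $e^s\ge1+s+s^2/4$ for $|s|\le1$,
$$\mathbb Ee^{\gamma\Delta w}\ge1-\gamma\epsilon+\gamma^2s_0/4 .$$
We now fix $\epsilon$ small enough that condition (i) also holds.

Finally, $F(x)>f_1R$ implies $|x|>R|u|$, because $F(x)\le(1+\theta)|x|$. Lemma 4 gives an average backlog of at least $(1-Ce^{-cR})R|u|$. ∎

When $K_2$ is convex, $u$ can be chosen on a coordinate axis. Then $J$ is a single queue, and the proof applies however the $c\mu$ rule breaks ties.

## G Proof of Theorem 3

### G.1 Structure of the auxiliary policy

We show that when both queues are nonempty, an optimal policy of $\mathcal M_U$ never transmits from the strictly longer one.

For $x_1\ge x_2\ge1$, write $x'=x+e_1-e_2$. Let $\mathcal C$ be the class of symmetric, nondecreasing functions $V$ on $\mathcal S_U$ such that $V(x')\le V(x)$ whenever $U>x_1\ge x_2\ge1$.

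Let $A$ be the arrival vector. For $V\in\mathcal C$, define
$$\bar V(x)=V(x\wedge U),\qquad G(x)=\mathbb E\bar V(x+A),\qquad d(x)=\bar V(x)-\bar V(x').$$
Then $d(x)\ge0$ for all $x_1\ge x_2\ge1$. For $x_1\ge U$, this follows from monotonicity.

We also have $x'+e_2=x+e_1$ and $\bar V(x+e_2)\ge\bar V(x+e_1)$. The latter holds by symmetry if $x_1=x_2$, and because $d(x+e_2)\ge0$ otherwise. Expanding over the four values of $A$ gives
$$G(x)-G(x')\ge\lambda(1-\lambda)\,d(x+e_1)\ge0.\tag{11}$$

At a state $x\in\mathcal S_U$ with $x_1\ge x_2\ge1$, the expected next value of $V$ is as follows.

| Action | Expected next value |
|---|---|
| idle | $G(x)$ |
| deliver from $i$ | $\frac12G(x)+\frac12G(x-e_i)$ |
| relay from 2 | $G(x')$ |
| relay from 1 | $G(x-e_1+e_2)$ |

If $x_1=x_2$, the two nodes are interchangeable. If $x_1>x_2$, symmetry and (11) give
$$G(x-e_1)-G(x-e_2)\ge\lambda(1-\lambda)\,d(x),\qquad G(x-e_1+e_2)\ge G(x).\tag{12}$$
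In either case, the minimum over actions is
$$\mu(x)=\min\big\{\tfrac12G(x)+\tfrac12G(x-e_2),\ G(x')\big\}.$$
If $x_1<U$, delivering from node 1 at $x'$ shows that
$$\mu(x')\le\tfrac12G(x')+\tfrac12G(x-e_2)\le\mu(x).\tag{13}$$
The second inequality uses $G(x-e_2)\le G(x')\le G(x)$. Thus discounted value iteration preserves $\mathcal C$, and $h_U\in\mathcal C$.

Now take $V=h_U$. By (2) and $\mathbb P(A=0)>0$, the function $G$ is strictly increasing on $\mathcal S_U$. We claim that $d(x)>0$ whenever $U\ge x_1\ge x_2\ge1$, and argue by downward induction on $x_1$.

If $x_1=U$, then $d(x)=h_U(x)-h_U(x-e_2)\ge1$. If $x_1<U$ and $d(x+e_1)>0$, then (11) and strict monotonicity give $G(x-e_2)<G(x')<G(x)$. The second inequality in (13) is then strict, and (1) gives $d(x)=\mu(x)-\mu(x')>0$.

By (12), when $x_1>x_2\ge1$, both transmissions from node 1 are strictly worse than delivering from node 2.

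### G.2 The trap

We apply Lemma 4 with
$$F(x)=3x_{\max}+2x_{\min},\quad w(x)=\tfrac52|x|,\quad f_1=3,\quad f_2=4,\quad e^\kappa=\tfrac98,\quad e^{5\gamma/2}=\tfrac{21}{20}.$$
Then $w\le F$ and $4\gamma<0.08<\kappa$. Under every action,
$$\mathbb Ee^{\gamma\Delta w}\ge\Big(1+\frac\lambda{20}\Big)^2\cdot\frac{41}{42}>1.0002,$$
which is condition (i).

Suppose $3R<F(x)\le4R$, and label the nodes so that $x_1\ge x_2$. In a tie, give the label 2 to the transmitting node, if there is one. Since $F$ is the maximum of $3x_1+2x_2$ and $2x_1+3x_2$, we have $\Delta F\ge3Z_1+2Z_2$.

- Inside the box, $x_1\le R$, so $x_2\ge1$. By Section G.1 and the labeling, node 1 does not transmit. The action contributes $0$, $+1$ or $-2S$ to $3Z_1+2Z_2$, where $S$ is Bernoulli$(\frac12)$.
- Outside the box, $x_1>R$, so $2x_2\le4R-3x_1<x_1$. Backpressure relays from node 1, which contributes $-1$.

In every case, the action contributes a factor of at most $\frac12(1+(\frac98)^2)$ to the exponential moment. Therefore
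$$\mathbb Ee^{-\kappa\Delta F}\le\Big(1-\lambda+\lambda\big(\tfrac89\big)^3\Big)\Big(1-\lambda+\lambda\big(\tfrac89\big)^2\Big)\frac{1+(9/8)^2}2<0.928\cdot0.949\cdot1.133<1,$$
which is condition (ii). Since $F(x)>3R$ implies $|x|>R$, Lemma 4 proves the theorem. ∎
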